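# A Multiplicative Optimality Guarantee for Online Energy Sharing Between EV Charging Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electric vehicle (EV) charging stations can cut their costs by storing and sharing energy, but they must act without knowing future prices, generation or demand. The existing guarantees for this problem are additive. They grow with the number of stations and with the worst-case price range, and they can exceed the whole saving that the batteries offer. This paper proves a multiplicative guarantee in the same i.i.d. model. For $N$ equal batteries that need at least $k$ slots to fill or empty, a prediction-free algorithm obtains a fraction $1-O(\log^2(2N)/k)$ of the saving of the offline optimum with the same batteries. The fraction does not depend on the prices, the efficiencies, the sharing network, or the correlations between stations. The algorithm also retains the known additive bound. The order $1/k$ is shown to be optimal, and a factor $\sqrt{\log N}$ is unavoidable against the usual time-average relaxation.

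## I. Introduction

A charging station with photovoltaic (PV) panels and a battery can move energy in time, and a group of connected stations can also move it in space. The batteries pay for themselves only through the reduction they bring in operating cost. An operator therefore needs to know what share of the best possible reduction can be secured without forecasts.

Most guarantees for networked storage come from Lyapunov optimization [2]. Yan and Chen [1] applied it to energy sharing between charging stations. They bounded the gap to the offline optimum by $A/V$, where $A$ is a sum over stations and $V$ is at most a battery capacity divided by the price range. Qin et al. [3] proved a bound of this type with a separate weight for each battery, and Kanoria and Qian [4] obtained additive bounds for closed networks. Finer rates are known for lattices [5], and for a single store under conditions on its input distribution [6], [7]. However, the general network bounds are not tied to the saving at stake. One rare price spike can make them vacuous.

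Multiplicative guarantees have been found in related models. Trading prophet inequalities [8], [9] treat a single inventory. Cohen [10] treats several items, which are not passed from one inventory to another. Kim et al. [11] give polylogarithmic competitive ratios for storage networks with worst-case inputs. Closest in form is the ratio $m/(m+n-1)$ of Banerjee, Freund and Lykouris [12] for $m$ vehicles at $n$ stations. It rests on the product-form distribution produced by unit Poisson requests and unlimited buffers. Batteries are finite and lossy, and many correlated transfers occur in one slot. To our knowledge, no ratio that tends to one uniformly over such instances has been established.

This paper makes three contributions.

1. In the model of [1], we give an online algorithm whose optimality gap is an $O(\log^2(2N)/k)$ fraction of the offline value of storage, for equal batteries. The gap also never exceeds the additive bound. Unequal batteries are covered as well.
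2. We introduce a feedback rule that scales each battery's discharge, and everything that discharge supplies, by the battery's state of charge. It is analyzed with a nonlocal Lyapunov function whose weights are controlled by an entropy.
3. We prove that the dependence on $k$ is optimal, and that a polylogarithmic dependence on $N$ is necessary against the relaxed benchmark. For independent, well-connected stations under a fixed tariff, the bound on the gap falls from $O(N/k)$ to $O(\sqrt N\log^2(2N)/k)$.

## II. Mathematical Formulation

### A. System Overview

We use the model of [1], with stations $i=1,\dots,N$. The state $s(t)$ is revealed at the start of slot $t$. It contains the PV outputs $p_i^{pv}$, the demand limits $p_i^{l,\min}\le p_i^{l,\max}$, and the grid's sale and purchase prices, which satisfy
$$0\le c^{\min}\le c^s<c^b\le c^{\max}.$$
The states are bounded and i.i.d. over time, as in the proof of [1, Prop. 2]. Their distribution is unknown, and the components of one state may be arbitrarily dependent.

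### B. Modelling of the Stations

An action $u$ specifies the net grid purchases $p_i^g\in\mathbb R$, the imports $e_{ij}=-e_{ji}$ from other stations, the battery charges $p_i^c$ and discharges $p_i^d$, and the served demands $p_i^l$. The set $\mathcal U(s)$ of admissible actions is defined by
$$p_i^l+p_i^c=p_i^{pv}+p_i^g+p_i^d+\sum_j e_{ij},\tag{1}$$
$$|e_{ij}|\le e_{ij}^{\max},\quad 0\le p_i^c\le p_i^{c,\max},\quad 0\le p_i^d\le p_i^{d,\max},\quad p_i^{l,\min}\le p_i^l\le p_i^{l,\max}.\tag{2}$$
The battery rate limits are positive. The sharing limits may be zero, so the network is arbitrary. Payments between stations cancel, and the total cost of a slot is
$$C(s,u)=\sum_i\Big[\max\{c^bp_i^g,\,c^sp_i^g\}+c_{b,i}(p_i^c+p_i^d)+\alpha_i(p_i^{l,\max}-p_i^l)^2\Big],\tag{3}$$
where $c_{b,i},\alpha_i\ge0$.

Let $S_i$ be the usable capacity of battery $i$, and let $x_i$ be its energy measured from the middle of that range. With efficiencies $\eta_c,\eta_d\in(0,1]$,
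$$x_i(t+1)=x_i(t)+p_i(t),\qquad p_i=\eta_cp_i^c-p_i^d/\eta_d,\qquad |x_i(t)|\le S_i/2.\tag{4}$$
The shedding ratio is $r_i=(p_i^{l,\max}-p_i^l)/(p_i^{l,\max}-p_i^{l,\min})$, with $0/0=0$. For given $\beta_i>0$ it must satisfy
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,r_i(t)\le\beta_i.\tag{5}$$

We write
$$\eta=\eta_c\eta_d,\quad P_i=\max\{\eta_cp_i^{c,\max},\,p_i^{d,\max}/\eta_d\},\quad k=\min_i\frac{S_i}{P_i},\quad M=\frac{\sum_iS_i}{\min_iS_i}.$$
Thus $M\ge N$, with equality for equal capacities. We keep Assumption A1 of [1], which says that $k\ge2$.

### C. Offline Optimization

The offline problem is
$$\mathbf{P1}:\quad C^*=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,C(s(t),u(t))\quad\text{s.t. (1), (2), (4), (5)},$$
where the actions may depend on the entire state sequence. We denote the same objective for an online algorithm by $\widehat C$.

The main result of [1] is $\widehat C-C^*\le A/V$ for $V\le V_{\max}$. There $A\ge\frac12\sum_iP_i^2$ and $V_{\max}\le\min_iS_i/(c^{\max}-c^{\min})$. Hence
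$$\frac AV\ \ge\ G:=(c^{\max}-c^{\min})\sum_i\frac{P_i^2}{2S_i}.\tag{6}$$

This comparison uses one correction. The printed $V_{\max}$ contains the lowest purchase price, where the lowest sale price is needed. For example, take $\eta=1$, unit rates, $S_1=10$, $c_{b,1}=0.1$, $c^b\equiv2$ and $c^s\equiv1$. The printed formula allows $V=40$, and under a permanent surplus the algorithm then charges the battery to level 41.

## III. Online Algorithm

### A. Problem Modification

We use two problems over stationary policies $u(s)\in\mathcal U(s)$:
$$\mathbf{P2}:\quad C^1=\min\ \mathbb E\,C(s,u(s))\quad\text{s.t. }\ \mathbb E\,p_i=0,\ \ \mathbb E\,r_i\le\beta_i,$$
$$\mathbf{P0}:\quad C^0=\min\ \mathbb E\,C(s,u(s))\quad\text{s.t. }\ p_i^c=p_i^d=0,\ \ \mathbb E\,r_i\le\beta_i.$$
The first is the usual time-average relaxation. The second permits sharing and shedding but no storage. They satisfy
$$C^1\le C^*\le C^0.\tag{7}$$

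The second inequality is immediate. For the first, take a feasible schedule and put $\bar u_T(s)=\frac1T\sum_{t\le T}\mathbb E[u(t)\mid s(t)=s]$. By weak compactness in $L^2$ and Mazur's lemma, convex combinations of the tails of this sequence converge almost surely. By Jensen's inequality and dominated convergence, the limit is feasible for P2 and costs no more than the schedule.

The same argument shows that both minima are attained, and that $C^0$ is the offline optimum without batteries. We therefore call $C^0-C^*$ the *offline value of storage*.

### B. Lyapunov Optimization Based Method

*1) Learn two reference actions.* Time is divided into frames of lengths $1,2,4,\dots$. In a frame of length $n$ we simulate two copies of the drift-plus-penalty method, indexed by $a\in\{0,1\}$. Each starts with zero queues $\Theta^a=(B,Q)$ and in every slot solves
$$\mathbf{P3}:\quad\min_{u\in\mathcal U(s)}\ \sum_i(B_ip_i+Q_ir_i)+\sqrt n\,C(s,u),$$
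taking the minimizer of least norm. It then updates $B_i\leftarrow B_i+p_i$ and $Q_i\leftarrow(Q_i+r_i-\beta_i)_+$. Copy 0 has the extra constraint $p^c=p^d=0$. Neither copy acts on the physical system. We record the queues $\Theta^a(1),\dots,\Theta^a(n)$ and the average cost $\hat c^a$.

In each slot of the next frame, we draw a fresh uniform index $\tau\in\{1,\dots,n\}$. The *reference action* $u^a$ solves the problem of copy $a$ with queues $\Theta^a(\tau)$, weight $\sqrt n$ and the current state. This is the standard online-to-batch conversion [13].

*2) Trace the energy.* We split $u^1-u^0$ according to the battery that supplies the energy, in the spirit of flow tracing [14]. Index 0 stands for all sources and sinks other than batteries.

**Lemma 1.** *Let $u^0,u^1\in\mathcal U(s)$, where $u^0$ uses no battery. There are vectors $d_i$, numbers $\gamma_i$ and numbers $f_{ij}\ge0$, for $0\le i,j\le N$, such that*
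$$\sum_id_i=u^1-u^0,\qquad\sum_i\gamma_i=C(s,u^1)-C(s,u^0),$$
$$\eta\sum_{i\ge0}f_{ij}\le P_j,\qquad\sum_{i\ge0}f_{ji}\le P_j\qquad(j\ge1).\tag{8}$$
*For every $\varphi\in[0,1]^{N+1}$, the action $u(\varphi)=u^0+\sum_i\varphi_id_i$ lies in $\mathcal U(s)$ and satisfies*
$$C(s,u(\varphi))\le C(s,u^0)+\sum_{i\ge0}\varphi_i\gamma_i,\qquad p_j(u(\varphi))=\eta\sum_{i\ge0}\varphi_if_{ij}-\varphi_j\sum_{i\ge0}f_{ji}.\tag{9}$$
*The $\gamma_i$ are bounded uniformly in $s,u^0,u^1$, and each $d_i$ changes each shedding ratio by at most one.*

The proof is in Appendix A.

*3) Fit the action to the batteries.* Put
$$H=\ln(11M),\qquad q=2H,\qquad\varepsilon=\frac{710H^2}{k+710H^2}.\tag{10}$$
From the current battery levels, compute
$$z_i=\frac{2x_i}{S_i},\qquad\delta=1-\max_i|z_i|,\qquad g=\frac{24q^2}{k\delta^2},\qquad h=\frac g{(1+g)^2}.$$
The *scaling rule* applies $u(\varphi)$ with
$$\varphi_0=\frac1{1+g},\qquad\varphi_i=\varphi_0+hz_i\quad(i\ge1).\tag{11}$$
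A fuller battery thus executes more of its planned discharge, and all transfers slow down when some battery nears a limit.

The *clipping rule* applies $u^1$, but reduces charges or discharges as needed to respect (4) and settles the difference with the grid. It serves only to retain the additive bound.

*4) Assemble the algorithm.* Let $\rho=\min_i\min\{\eta_cp_i^{c,\max},p_i^{d,\max}/\eta_d\}$. For $\|b\|_\infty\le\rho$, let $u^0[b]$ be $u^0$ together with a change $b$ in the battery levels, settled with the grid. The *idle action* uses no storage, sharing or shedding.

> **Algorithm 1.** Simulate the two copies throughout, and idle in the first frame. In the frame of length $2n$, put $L=\lceil n^{1/8}\rceil$. Select the scaling rule if $\varepsilon(\hat c^0-\hat c^1)\le G$, and the clipping rule otherwise. Repeat the following *episode* as often as it fits, and idle in the remaining slots.
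>
> 1. Use $\lceil\max_iS_i/(2\rho)\rceil$ slots of grid trading to bring $x$ to 0.
> 2. In each of the next $L$ slots, compute $u^0$ and $u^1$. With probability $1/(2\sqrt L)$ each, replace $u^1$ by $u^0[\rho\mathbf 1]$ or by $u^0[-\rho\mathbf 1]$. Then apply the selected rule.

### C. Feasibility Guarantee and Performance Analysis

The scaling rule never tests the battery limits explicitly, but it respects them.

**Proposition 1.** *Algorithm 1 satisfies (1), (2) and (4) on every state sequence.*

Appendix B gives the proof. Our main result bounds the cost.

**Proposition 2.** *For every state distribution, Algorithm 1 satisfies (5), and*
$$\boxed{\ \widehat C-C^*\le\min\big\{\varepsilon\,(C^0-C^*),\ G\big\}.\ }\tag{12}$$
*In particular,*
$$C^0-\widehat C\ \ge\ \frac{k}{k+710\ln^2(11M)}\,(C^0-C^*).$$
*Both inequalities also hold with $C^1$ in place of $C^*$.*

The proof is in Appendices C and D. By (6), inequality (12) implies the bound of [1]. The term $G$ is of the known type [3], and the first term is the new one.

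Under (11), the battery levels follow a noisy heat equation on the graph of mean transfers. Linear feedback of a related kind was analyzed on lattices in [5]. Here the graph is arbitrary and may mix very slowly, so no spectral gap is available. We instead bound the noise that reaches one battery by the entropy dissipated by the heat kernel started there, which is at most $H$. Controlling heat kernel gradients by entropy is a known idea; see [15], and compare the logarithmic localization bound for electrical flows in [16]. Our contribution is to turn it into a Lyapunov function that handles losses and hard battery limits.

## IV. Distributed Implementation

A slot requires at most four solutions of P3, two for the simulated copies and two for the reference actions. Each has the form of the per-slot problem of [1], so the alternating direction method of multipliers (ADMM) described there applies. Every station stores only its own queues. Lemma 1 requires one flow decomposition along the sharing lines.

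The stations also need a common random seed, the maximum defining $\delta$ once per slot, and the total $\hat c^0-\hat c^1$ once per frame. Like [1, Prop. 2], our guarantee assumes that P3 is solved exactly. It does not cover truncated ADMM iterations.

## V. Analytical Results and Discussion

### A. Performance Comparison

The algorithm of [1] has no multiplicative guarantee for any $k$. Take one lossless battery with unit rates and no degradation cost, a fixed unit demand, no PV, and $c^s=0$. Let $c^b=R>2k$ with probability $R^{-2}$, and let it otherwise be 1 or 2 with equal probability.

Then $V\le k/R<1/2$. If the virtual battery queue $B$ starts at zero, it stays an integer, so $B+Vc^b$ has the same sign at prices 1 and 2. The algorithm therefore saves only $O(1/R)$ per slot. Storing a single unit bought at price 1 already saves $1/4-o(1)$ as $R\to\infty$. The fraction guaranteed by Proposition 2 does not depend on $R$.

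Proposition 2 also yields new additive bounds.

**Proposition 3.** *Algorithm 1 has the following properties.*

*(i) For every distribution, $\widehat C-C^*\le\varepsilon\,\mathbb E[c^b]\sum_iP_i$.*

*(ii) Suppose that the prices are constant and the stations' local states are independent. Suppose also that all admissible net loads $p_i^l-p_i^{pv}$ lie in one interval of length $W$, and that $e_{ij}^{\max}\ge W/N$ for all $i\ne j$. Then*
$$\widehat C-C^*\le\tfrac14\,\varepsilon\,(c^b-c^s)\,W\sqrt N.$$

The proof is in Appendix E. Part (i) replaces the worst-case price by the mean price. For identical batteries, part (ii) is of order $\sqrt N\log^2(2N)/k$, whereas $G$ is of order $N/k$.

### B. Lower Bounds

**Proposition 4.**

*(i) For every sufficiently large even $k$, there is an instance with one station and $C^0>C^*$ on which every feasible online algorithm has*
$$\widehat C-C^*\ge\frac{C^0-C^*}{7k}.$$
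*This holds even if the algorithm knows the distribution.*

*(ii) For integers $k\ge2$ and $1\le d\le64k^2$, there is an instance with $N=(d+1)2^d$ identical batteries on which*
$$C^*-C^1\ge\frac{\sqrt d}{128k}\,(C^0-C^1)>0.$$

The proof is in Appendix F. Since $d\ge\frac12\log_2N$, no algorithm satisfies the $C^1$ form of Proposition 2 with $\varepsilon=o(\sqrt{\log N}/k)$.

## VI. Conclusion

This paper has strengthened the additive guarantee for online energy sharing to a multiplicative one. The findings are as follows.

(1) Without forecasts or extra capacity, the stations can obtain all but an $O(\log^2(2M)/k)$ fraction of the offline value of storage, on every sharing network.

(2) The guarantee is unaffected by price spikes. It gives a gap sublinear in $N$ when sharing averages out independent fluctuations.

(3) The order $1/k$ is optimal. Against the relaxation, the best exponent of $\log N$ lies between $1/2$ and $2$.

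We have not determined that exponent, nor whether any dependence on $N$ is needed against $C^*$ itself. The constant 710 is not optimized, and $G$ remains the smaller term when the value of storage is comparable to its worst-case size. All guarantees concern long-run averages.

## Appendix

### A. Proof of Lemma 1

Form a multigraph on the stations and one outer node $o$. It contains the sharing lines and, for each station, four arcs joining it to $o$: grid trade, served demand, charge and discharge. By (1), $u^1-u^0$ is a circulation on this graph. Orient each arc along its flow, and decompose the circulation into simple directed cycles by repeatedly removing one.

Discharge arcs leave $o$ and charge arcs enter it. A simple cycle therefore contains at most one of each. For $i\ge1$, let $d_i$ be the sum of the cycles through the discharge arc of battery $i$. Let $d_0$ be the sum of the others.

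For $j\ge1$, let $\eta_df_{ij}$ be the flow of $d_i$ on the charge arc of battery $j$. Put $f_{00}=0$ and
$$f_{i0}=p_i^d(u^1)/\eta_d-\sum_{j\ge1}f_{ij}\ge0\qquad(i\ge1).$$
This gives (8) and the identity in (9).

In each coordinate, every $d_i$ is zero or has the sign of $u^1-u^0$. So each coordinate of $u(\varphi)$ lies between those of $u^0$ and $u^1$. This proves (2) and the claim about shedding. Equation (1) holds because each $d_i$ is a circulation.

Finally, (3) is a sum of convex functions of single coordinates. Bound each by its chord between $u^0$ and $u^1$, and let $\gamma_i$ be the inner product of the chord slopes with $d_i$. This gives the inequality in (9) and the formula for $\sum_i\gamma_i$. Moreover, $\sum_i|\gamma_i|$ is at most the sum of the absolute changes of these functions, which is bounded. ∎

### B. Proof of Proposition 1

Only the scaling rule needs an argument. It starts from $\delta=1$. While $\delta>0$, the inequalities $h\le\varphi_0$ and $\varphi_0+h\le1$ give
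$$0\le\varphi_i\le\min\{1,2\varphi_0\}.$$
Lemma 1 therefore applies, and (8) and (9) give $|p_j|\le2\varphi_0P_j$. Write $\Delta$ for the change over one slot. Since $\varphi_0\le1/(2\sqrt g)$ and $k\ge2$,
$$|\Delta z_j|\le\frac{4\varphi_0}k\le\frac{\delta}{q\sqrt{6k}}\le\frac{0.3\,\delta}q.\tag{B.1}$$
Hence $\delta(t+1)\ge(1-0.3/q)\,\delta(t)>0$, and the claim follows by induction. ∎

### C. The Fraction Executed by the Scaling Rule

**Lemma 2.** *Run the scaling rule for $L$ slots from $x=0$. Suppose that the matrices $(f_{ij}(t))$ are i.i.d., and that their means $m_{ij}$ satisfy, for every $j\ge1$,*
$$\eta\sum_{i\ge0}m_{ij}=\sum_{i\ge0}m_{ji}=:\mu_j,\qquad m_{0j}>0.\tag{C.1}$$
*Then $\frac1L\sum_{t=1}^L\mathbb E\,\varphi_0(t)\ge1-\varepsilon$.*

*Proof.* Let $\mathbb E_t$ denote expectation given the slots before $t$.

**Step 1: Mean dynamics.** By (9), (11) and (C.1), the terms containing $\varphi_0$ cancel in expectation, and
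$$\mathbb E_t\Delta z=2h\Lambda z,\qquad(\Lambda z)_j=\frac1{S_j}\Big(\eta\sum_{i\ge1}m_{ij}z_i-\mu_jz_j\Big).$$
The matrix $\Lambda$ has nonnegative off-diagonal entries and row sums $-\eta m_{0j}/S_j<0$. For $\sigma\ge0$, the matrix $e^{\sigma\Lambda}$ is therefore nonnegative, has row sums at most one, and decays exponentially.

Fix a battery $v$, and put
$$y_\sigma=(e^{\sigma\Lambda}z)_v,\qquad\lambda_i(\sigma)=(e^{\sigma\Lambda})_{vi}/S_i,\qquad\lambda_0=0.$$
Then $\sum_iS_i\lambda_i\le1$ and $|y_\sigma|\le1-\delta$. Direct computation gives
$$S_i\lambda_i'=\sum_{j\ge0}m_{ij}(\eta\lambda_j-\lambda_i)\qquad(i\ge1),\tag{C.2}$$
$$\Delta y_\sigma=2\sum_{i,j\ge0}\varphi_if_{ij}(\eta\lambda_j-\lambda_i),\qquad\mathbb E_t\Delta y_\sigma=2h\,\partial_\sigma y_\sigma.\tag{C.3}$$

**Step 2: Entropy bound.** Let $\omega=1/(3\sum_iS_i)$. Define
$$D_{0j}=\eta\lambda_j,\qquad D_{ij}=\eta\lambda_j+\tfrac43\lambda_i+2\omega\quad(i\ge1),$$
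$$J(\sigma)=\sum_{i,j\ge0}m_{ij}\frac{(\eta\lambda_j-\lambda_i)^2}{D_{ij}},$$
with $0/0=0$. We claim that
$$\int_0^\infty J(\sigma)\,d\sigma\le H.\tag{C.4}$$

The function $F(a)=(a+\omega)\ln(1+a/\omega)$ is convex on $[0,\infty)$, with $F(0)=0$ and $F'\ge1$. Hence $F(a)\ge a$ and $F(\eta a)\le\eta F(a)$. Taylor's formula and Jensen's inequality give
$$F(a)-F(b)-F'(b)(a-b)=\int_0^1\frac{(a-b)^2(1-\theta)\,d\theta}{\omega+b+\theta(a-b)}\ge\frac{(a-b)^2}{\frac23a+\frac43b+2\omega}.$$
Apply this with $a=\eta\lambda_j$ and $b=\lambda_i$. By (C.2),
$$\frac d{d\sigma}\sum_iS_iF(\lambda_i)\le\sum_{i\ge1,\,j\ge0}m_{ij}\Big[\eta F(\lambda_j)-F(\lambda_i)-\frac{(\eta\lambda_j-\lambda_i)^2}{D_{ij}}\Big].$$
By (C.1), the first two terms in the bracket sum to
$$-\eta\sum_jm_{0j}F(\lambda_j)\le-\eta\sum_jm_{0j}\lambda_j.$$
The last expression is minus the $i=0$ part of $J$, so the derivative is at most $-J$.

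The sum $\sum_iS_iF(\lambda_i)$ is nonnegative. At $\sigma=0$ it equals
$$(1+S_v\omega)\ln\Big(1+\frac1{S_v\omega}\Big)\le1+\ln(1+3M)\le H.$$
This proves (C.4).

**Step 3: Second moment.** By (8) and $P_i\le S_i/k$, every realization satisfies
$$\sum_{i,j\ge0}f_{ij}D_{ij}\le\sum_{i\ge1}P_i\big(\tfrac73\lambda_i+2\omega\big)\le\frac3k.$$
Apply the Cauchy–Schwarz inequality to (C.3) with these weights. Since $\varphi_i\le2\varphi_0$ and $\varphi_0^2=h/g$,
$$\mathbb E_t(\Delta y_\sigma)^2\le\frac{48\varphi_0^2}kJ(\sigma)=\frac{2h\delta^2}{q^2}J(\sigma).\tag{C.5}$$
No independence between the entries of $f$ is used.

**Step 4: Lyapunov function.** Let $\psi(y)=(1-y)^{-q}+(1+y)^{-q}$, so that $\psi\ge\psi(0)=2$. If $|y|\le1-\delta$ and $|\xi|\le0.3\delta/q$, then
$$\psi''(y+\xi)\le q(q+1)(1-0.3/q)^{-q-2}\,\delta^{-2}\psi(y)\le2q^2\delta^{-2}\psi(y).$$
For the last step, note that $q>4.7$, and that $(1+1/q)\exp\frac{0.3(q+2)}{q-0.3}$ is decreasing and is below 2 at $q=4.7$.

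By (B.1), $|\Delta y_\sigma|\le0.3\delta/q$. Taylor's formula, (C.3) and (C.5) now give
$$\mathbb E_t\Delta\psi(y_\sigma)\le2h\big[\partial_\sigma\psi(y_\sigma)+J(\sigma)\psi(y_\sigma)\big].\tag{C.6}$$
Define
$$w(\sigma)=\exp\int_0^\sigma J,\qquad\Psi_v(z)=\int_0^\infty w(\sigma)\big(\psi(y_\sigma)-2\big)\,d\sigma.$$
By (C.4), $1\le w\le e^H$. Thus $\Psi_v$ is finite and nonnegative, and $\Psi_v(0)=0$. Multiplying (C.6) by $w$ turns its right side into a derivative, so
$$\mathbb E_t\Delta\Psi_v\le2h\int_0^\infty\partial_\sigma\big(w\,\psi(y_\sigma)\big)\,d\sigma\le2h\big(2e^H-\psi(z_v)\big).\tag{C.7}$$
All expectations are finite, because $\delta(t)\ge(1-0.3/q)^{t-1}$.

**Step 5: Averaging.** For a process $X$, write
$$\langle X\rangle=\frac{\sum_{t\le L}\mathbb E[h(t)X(t)]}{\sum_{t\le L}\mathbb E\,h(t)}.$$
Sum (C.7) over $t$ and $v$, and use $\sum_v\psi(z_v)\ge\delta^{-q}$. This gives
$$\langle\delta^{-q}\rangle\le2Ne^H\le e^{2H}=e^q.$$
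By Jensen's inequality $\langle\delta^{-2}\rangle\le e^2$, and hence
$$\langle g\rangle\le96e^2H^2/k\le710H^2/k.$$

Finally, $1-\varphi_0=h(1+g)$ and $\varphi_0=h(1+1/g)$. Therefore
$$\frac{\sum_t\mathbb E(1-\varphi_0)}{\sum_t\mathbb E\,\varphi_0}=\frac{1+\langle g\rangle}{1+\langle1/g\rangle}\le\frac{1+\langle g\rangle}{1+1/\langle g\rangle}=\langle g\rangle.$$
With (10), this proves the lemma. ∎

### D. Proof of Proposition 2

Consider the frame of length $2n$. Constants in $O(\cdot)$ may depend on the instance, but not on $n$ or on the history.

**Step 1: Quality of the reference actions.** Condition on the earlier frames. Let $c^a$ and $r_i^a$ be the mean cost and mean shedding ratios of $u^a$, before any replacement. Let $b=\mathbb E\,p(u^1)$, and put
$$\mathcal E=\|b\|_\infty+\sum_{a=0}^1\Big[(c^a-C^a)_++|c^a-\hat c^a|+\sum_i(r_i^a-\beta_i)_+\Big].$$
We claim that $\mathbb E\,\mathcal E=O(n^{-1/4})$.

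In the preceding frame, each copy satisfies
$$\tfrac12\Delta\|\Theta\|^2+\sqrt n\,C\le O(1)+\sum_i\big[B_ip_i+Q_i(r_i-\beta_i)\big]+\sqrt n\,C,\tag{D.1}$$
and its action minimizes the right side. Inserting the idle action gives $\Delta\|\Theta\|^2\le O(\sqrt n)$. So $\|\Theta\|=O(n^{3/4})$ throughout the frame. By the queue updates, the empirical mean of $p_i$ is $O(n^{-1/4})$, and that of $r_i$ is at most $\beta_i+O(n^{-1/4})$.

Next insert an optimal policy of P0 (for $a=0$) or P2 (for $a=1$) in (D.1). Sum over the frame and divide by $n^{3/2}$. This gives
$$\hat c^a\le C^a+O(n^{-1/2})+\frac1n\sum_{\tau\le n}Z_\tau,$$
where the $Z_\tau$ are martingale differences of size $O(1+\|\Theta\|/\sqrt n)=O(n^{1/4})$. Their average has $L^2$ norm $O(n^{-1/4})$.

By construction, $c^a$, $r_i^a$ and $b$ are the frame averages of the one-step conditional means of the simulated $C$, $r_i$ and $p$. They differ from the empirical means by $O(n^{-1/2})$ in $L^2$. This proves the claim.

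**Step 2: Exact balance.** Keep the conditioning, and consider the $L$ working slots of one episode. After the random replacements in Algorithm 1, the mean of $p(u^1)$ is $b'=(1-L^{-1/2})b$.

For the analysis only, if $b'\ne0$, independently replace $u^1$ by $u^0[-\rho b'/\|b'\|_\infty]$ in each slot with probability
$$\vartheta=\frac{\|b'\|_\infty}{\rho+\|b'\|_\infty}.$$
The modified data are i.i.d. and satisfy $\mathbb E\,p(u^1)=0$ exactly. Since $1-\vartheta$ is bounded away from zero, the replacements $u^0[\pm\rho\mathbf1]$ ensure that
$$m_{0j},\ m_{j0}\ge\Omega(L^{-1/2})\qquad(j\ge1).\tag{D.2}$$
Thus (C.1) holds.

The modified and actual episodes coincide except with probability $O(L\mathcal E)$. Their expected cost and shedding per slot therefore differ by $O(L\mathcal E)$. The mean cost and shedding of the modified $u^1$ differ from $c^1$ and $r_i^1$ by $O(L^{-1/2}+\mathcal E)$. Steps 3 and 4 concern the modified episode.

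**Step 3: The scaling rule.** Let $\bar\varphi_i=\frac1L\sum_t\mathbb E\,\varphi_i(t)$ and $\chi_i=\bar\varphi_i-\bar\varphi_0$. The vector $\varphi(t)$ is independent of the data of slot $t$. Hence (9) and (C.1) give
$$\Big|\eta\sum_{i\ge1}m_{ij}\chi_i-\mu_j\chi_j\Big|=\frac{|\mathbb E\,x_j(L+1)|}L\le\frac{S_j}{2L}.$$
It follows that $\mu_j|\chi_j|\le\sum_{i\ge1}m_{ij}|\chi_i|+S_j/(2L)$. Summing over $j$ yields
$$\sum_{i\ge1}m_{i0}|\chi_i|\le\frac{\sum_jS_j}{2L}.$$
By (D.2), $\chi_i=O(L^{-1/2})$. All the components $d_i$ are thus executed in nearly the same average proportion.

By (9) and Lemma 2, the mean cost per working slot is at most
$$(1-\bar\varphi_0)c^0+\bar\varphi_0c^1+O(L^{-1/2}+\mathcal E)\le c^1+\varepsilon(c^0-c^1)_++O(L^{-1/2}+\mathcal E).$$
Shedding is affine in the action. Its mean is therefore
$$(1-\bar\varphi_0)r_i^0+\bar\varphi_0r_i^1+O(L^{-1/2}+\mathcal E)\le\beta_i+O(L^{-1/2}+\mathcal E).$$

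**Step 4: The clipping rule.** Write
$$x_i(t)+p_i(u^1)=x_i(t+1)+U_i^+-U_i^-,$$
where $U_i^\pm\ge0$ are the amounts clipped at the upper and lower limits. Then
$$\big(x_i(t)+p_i(u^1)\big)^2\ge x_i(t+1)^2+S_i(U_i^++U_i^-).$$
Since $p_i(u^1)$ has conditional mean zero,
$$\sum_t\mathbb E(U_i^++U_i^-)\le\frac{LP_i^2}{S_i},\qquad\Big|\sum_t\mathbb E(U_i^+-U_i^-)\Big|\le\frac{S_i}2.$$
Clipping changes the cost by at most $\sum_i(c^{\max}U_i^--c^{\min}U_i^+)$, and it leaves shedding unchanged. The mean cost per working slot is therefore at most $c^1+G+O(L^{-1/2}+\mathcal E)$.

**Step 5: Conclusion.** The function
$$\Gamma(c^0,c^1)=c^1+\min\{\varepsilon(c^0-c^1)_+,\,G\}$$
is Lipschitz and nondecreasing in each argument. Selecting the rule from $\hat c^a$ instead of $c^a$ loses $O(\mathcal E)$. Including the reset slots, the expected cost per slot of any actual episode is thus at most
$$\Gamma(C^0,C^1)+O\big(L^{-1/2}+L\,\mathbb E\,\mathcal E\big)=\Gamma(C^0,C^1)+O(n^{-1/16}).$$
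Its expected shedding per slot is likewise at most $\beta_i+O(n^{-1/16})$.

Only $o(T)$ of the first $T$ slots lie outside completed episodes. Hence (5) holds and $\widehat C\le\Gamma(C^0,C^1)$. By (7), this is at most $\Gamma(C^0,C^*)$, which is (12). ∎

### E. Proof of Proposition 3

By (7) and (12), it suffices to bound $C^0-C^1$. Start from an optimal policy of P2.

(i) Remove all battery use and let the grid make up the difference. The result is feasible for P0. Since prices are nonnegative, the cost rises by at most $c^b\sum_ip_i^d\le c^b\sum_iP_i$.

(ii) Replace each $p_i^l$ by its conditional mean given the local state of station $i$. This preserves $\mathbb E\,r_i$ and does not increase the shedding cost. The resulting net loads $n_i$ are independent. Put $X=\sum_in_i$, use no storage, and set
$$e_{ij}=(n_i-n_j)/N,\qquad p_i^g=X/N.$$
This policy is feasible for P0. Its grid cost is $\mathbb E\,K(X)$, where $K(x)=c^sx+(c^b-c^s)x_+$.

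The policy of P2 has $\mathbb E\,p_i^d=\eta\,\mathbb E\,p_i^c$, so its mean total purchase is at least $\mathbb EX$. Since $K$ is sublinear and nondecreasing, its grid cost is at least $K(\mathbb EX)$. Therefore
$$C^0-C^1\le(c^b-c^s)\,\mathbb E(X-\mathbb EX)_+\le\tfrac12(c^b-c^s)\sqrt{\operatorname{Var}X}.$$
The claim follows from $\operatorname{Var}X\le NW^2/4$. ∎

### F. Proof of Proposition 4

Both instances have lossless batteries with unit rates and capacity $k$, no degradation cost, inflexible demand, and $c^s=0$. Symbols introduced below are local to each part.

**Part (i).** The demand is 1 and there is no PV. The purchase price $c$ equals $1,2,3$ with probabilities $a,\,2/k,\,a$, where $a=\frac12-\frac1k$. Then $C^0=2$. The saving of a schedule is the long-run mean of $(2-c)p$, so $C^0-C^*\le2a\le1$.

*Online algorithms.* Put $\theta=6/k$, $Z=\sinh(\theta(k/2+1))$ and $\Phi(x)=\cosh(\theta x)/(\theta Z)$. This function is convex and 1-Lipschitz on $[-k/2-1,k/2+1]$. For $|x|\le k/2$ and $|p|\le1$, it satisfies
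$$(1\mp p)+\Phi(x+p)\ge\Phi(x\pm1),\qquad\Phi(x+p)\ge\Phi(x)-|\Phi'(x)|.$$
Apply these three inequalities at the prices 1, 3 and 2, respectively. Since $\Phi(x+1)+\Phi(x-1)-2\Phi(x)\ge\theta^2\Phi(x)$, we obtain
$$2a-\mathbb E_t[(2-c)p]+\mathbb E_t\Delta\Phi\ge\frac{a\theta\cosh\theta x-\frac2k|\sinh\theta x|}Z\ge\frac{\sqrt{a^2\theta^2-4/k^2}}Z.$$
Averaging over time gives
$$\widehat C\ge2-2a+\frac{\sqrt5/\sinh3-o(1)}k.\tag{F.1}$$

*The offline optimum.* Let $\Pi(c)$ be the maximum of $-\sum_{t\le T}c_tp_t$ over feasible schedules that start and end at $x=0$. Linear programming duality gives
$$\Pi(c)=\min_{\lambda\in\mathbb R^T}\ \sum_t|c_t-\lambda_t|+\frac k2\sum_{t<T}|\lambda_{t+1}-\lambda_t|.$$
Using $|y-y'|=\int|\mathbf 1\{y>b\}-\mathbf 1\{y'>b\}|\,db$ in each term, we get
$$\Pi(c)\ge\Pi(\mathbf 1\{c>1\})+\Pi(\mathbf 1\{c>2\}).$$

For the first binary sequence, charge at price 0 and discharge at price 1 whenever possible. The level is then a birth–death chain on $k+1$ states. With $\varrho=a/(1-a)$, its stationary probability of being full is
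$$\pi=\frac{(1-\varrho)\varrho^k}{1-\varrho^{k+1}}=\frac{4/(e^4-1)+o(1)}k.$$
This schedule earns $a(1-\pi)T-o(T)$ in expectation, including the final return to 0. The second binary sequence is symmetric. Concatenating long blocks gives $C^*\le2-2a+2a\pi$.

Together with (F.1), this proves part (i), because
$$\frac{\sqrt5}{\sinh3}-\frac4{e^4-1}>0.148>\frac17.$$

**Part (ii).** The stations are the pairs $(l,v)$ with $0\le l\le d$ and $v\in\{\pm1\}^d$. A line of capacity 1 joins $(l,v)$ to $(l+1,v')$ whenever $v$ and $v'$ differ in at most one coordinate. Orient it toward the higher layer. Let $c^b=1$.

Each slot draws a uniform coordinate $\kappa$ and an independent uniform sign $\sigma$. Put $\xi_{(l,v)}=\sigma v_\kappa$ for $l\ge1$, and $\xi_{(0,v)}=0$. PV output minus demand at station $i$ equals its out-degree minus its in-degree, plus $\xi_i$.

Saturating every line in the forward direction and taking $p=\xi$ is feasible for P2 and costs nothing. Hence $C^1=0$.

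Without storage, start from the same flows. For each $(l,v)$ with $l<d$, switch off the line to $(l+1,v')$, where $v'$ is $v$ with coordinate $\kappa$ set to $\sigma$. Each station in layers $l\ge1$ loses inflow $1+\xi_i$. All middle layers balance, and each station in layer $d$ buys one unit. Hence $C^0\le2^d$.

Now take any feasible schedule. Let $o_e\ge0$ be one minus the forward flow on line $e$. By (1),
$$p_i-\xi_i=p_i^g+\sum_{e\text{ out of }i}o_e-\sum_{e\text{ into }i}o_e.$$
If the numbers $\lambda_i\in[0,1]$ are nondecreasing along the lines, it follows that
$$C=\sum_i(p_i^g)_+\ge\sum_i\lambda_i(p_i-\xi_i).\tag{F.2}$$
This holds on every sample path, so $\lambda$ may depend on the future.

Cut time into blocks of $64k^2$ slots. In a block, let $X_j$ be the sum of the signs drawn with $\kappa=j$. Let $a_j\in\{\pm1\}$ be its sign, and use
$$\lambda_{(l,v)}=\frac{2l+d-a\cdot v}{4d}.$$
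These numbers lie in $[0,1]$ and are nondecreasing along the lines. Summing (F.2) over the block produces three terms.

- The term $-\sum\lambda_i\xi_i$ equals $2^{d-2}\sum_j|X_j|$.
- The part of $\sum\lambda_ip_i$ coming from $(2l+d)/(4d)$ telescopes across blocks and stays bounded.
- The remaining part is at least $-\frac{k(d+1)}{4d}\sum_v|a\cdot v|\ge-2^{d-1}k\sqrt d$.

Let $m=64k^2/d\ge1$. Then $\mathbb EX_j^2=m$ and $\mathbb EX_j^4\le m+3m^2\le4m^2$. Hölder's inequality gives $\mathbb E|X_j|\ge\sqrt m/2$, so the first term has mean at least $2^dk\sqrt d$. Consequently
$$C^*\ge\frac{2^{d-1}k\sqrt d}{64k^2}=\frac{2^d\sqrt d}{128k}.$$
Since $C^1=0$ and $C^*\le C^0\le2^d$, part (ii) follows. ∎
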